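# Dynamic Pricing & Outages in a Hydro-Thermal Duopoly

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the indifference price of a generator that has no reservoir, and its effect on reliability. One hydro and one thermal generator, each of unit capacity, compete in prices under a cap over an infinite horizon. Demand is i.i.d. and equals one or two units, and inflows are i.i.d. non-negative integers with mean below one. We show that every stationary Markov Perfect Equilibrium (MPE) protects a water reserve that is bounded independently of the reservoir's size and of the cap. The frequency of outages therefore has a positive floor that neither more storage nor a higher cap can remove. An MPE in which nobody bids below its indifference price exists, and its payoffs are unique. If mean inflow exceeds the frequency of demand peaks and the reservoir is sufficiently large, the outage frequency of this equilibrium is of exact order $(1-\beta)\ln\frac1{1-\beta}$ as the discount factor $\beta$ tends to one. The smallest frequency over all MPE is then of exact order $1-\beta$.

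Subject Classification: Games: Stochastic; Natural Resources: Energy, Water Resources; Reliability: Loss of Load.

## 1 Introduction

Garcia, Campos and Reitzes (2005) describe competition among hydroelectric generators through "indifference" prices, at which selling today is exactly as profitable as standing aside. When thermal plants are added to their model (their section 4.4), these are treated as static players for whom a marginal-cost bid is optimal. But a thermal plant that stands aside forces its rival to spend water. What, then, is the indifference price of a plant with no reservoir? And when that price is bid, how much water does the market keep for peak demand?

Parts of this mechanism are known. Crampes and Moreaux (2001) show that thermal output becomes an intertemporal decision in the presence of a hydro plant. Genc and Thille (2011) and Robles (2016) study infinite-horizon hydro-thermal games in quantities. Under price competition, Garcia, Reitzes and Stacchetti (2001) compare market and centralized outage probabilities in a small model, and Moita and Monte (2020) examine the efficiency of dispatch along a cascade. McRae and Wolak (2019) show, with Colombian data, how a reliability payment can reward generators for creating scarcity.

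The incentive to let a rival sell out is central to Dudey (1992) and Martínez-de-Albéniz and Talluri (2011); see also Betancourt et al. (2024). In two-buyer sequential auctions, Gale and Stegeman (2001) prove that prices move monotonically, and Ahunbay, Lucier and Vetta (2020) bound the loss of welfare. These models have fixed stocks and a last period, so they can be solved by backward induction. A reservoir is refilled, overflows, and revisits its past levels. To our knowledge, earlier work contains neither a uniqueness theorem for hydro-thermal price competition with arbitrary storage, nor an outage bound that is uniform in storage and over equilibria.

We obtain both for one hydro and one thermal generator of unit capacity, with i.i.d. demand of one or two units and i.i.d. inflows of mean below one. In every stationary MPE, the hydro generator serves off-peak demand above a threshold level, the *reserve*, and stands aside below it. Requiring that nobody bid below its indifference price leaves exactly one pair of value functions. In that equilibrium the thermal indifference price exceeds marginal cost at every positive reservoir level.

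Our main finding is that *the frequency of outages has a positive lower bound that does not depend on storage, on the price cap, or on the equilibrium*. We also find its order when players are patient and mean inflow exceeds the frequency of peaks. Write $\epsilon=1-\beta$ and $k=c/(c^*-c)$, where $c$ is the thermal cost and $c^*$ the cap. For fixed $k$ and sufficiently large reservoirs, the frequencies are as follows.

| Dispatch | Outage frequency |
|---|---|
| Efficient, $c=0$ | exponentially small in storage |
| Efficient, $c>0$ | $O(k\epsilon)$ |
| Infimum over all MPE | $\Theta(\epsilon)$ |
| Indifference-price equilibrium | $\Theta(\epsilon\ln(1/\epsilon))$ |

The lower bounds in the last two rows are uniform in $k$ and hold for every reservoir size.

Section 2 works through an example and section 3 sets out the model. Section 4 characterizes the equilibria, and section 5 proves the bounds on outages.

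## 2 Illustrative Example

The reservoir holds one unit, and one unit of rain falls with probability $1/3$. Demand is two units with probability $1/4$ and one unit otherwise. Let $\beta=0.9$, $c=0.1$ and $c^*=1$. The price is at the cap when demand is two or the reservoir is empty. A stored unit matters tomorrow only if it does not rain, an event of discounted weight $0.6$.

Suppose first that the thermal plant bids its cost off-peak. The value of a unit saved for the next peak solves $p_1=0.6\,(\frac14+\frac34p_1)$, so $p_1=3/11>c$, and the unit is saved. The reservoir is then empty after half of all dispatches, and outages have frequency $\frac12\cdot\frac23\cdot\frac14=\frac1{12}$.

Now let both plants be strategic, and posit that the hydro plant serves off-peak demand when it can. The thermal plant's indifference price includes the monopoly profit that an empty reservoir brings:
$$p_2=0.1+0.6\cdot\tfrac34\cdot0.9=0.505,\qquad p_1=0.6\,(\tfrac14+\tfrac34p_2)\approx0.377 .$$
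Since $p_1<p_2$, the hydro plant does sell. No water is saved, and the outage frequency doubles to $\frac23\cdot\frac14=\frac16$.

## 3 A General Formulation

### 3.1 The Market

Player 1 is a hydro generator with zero marginal cost and a reservoir of integer size $K\ge1$. Player 2 is a thermal generator with marginal cost $c\in[0,c^*)$. Each can produce one unit per period, and both discount by $\beta\in(0,1)$. Demand $D$ equals 2 (a *peak*) with probability $\gamma\in(0,1)$ and equals 1 otherwise.

The players observe $D$ and the reservoir level $x$, and bid simultaneously in $[0,c^*]$. Player 1 is available only if $x\ge1$. Available units are dispatched in order of bids and are paid the highest accepted bid. Off-peak ties are settled by a coin toss, except that a tie at $c^*$ goes to the thermal plant. Thus an off-peak hydro bid of $c^*$ is a decision to withhold.

If $s$ units remain after dispatch, the next level is $\min(s+\xi,K)$. The following assumption holds throughout.

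**Assumption 1:** *Demands and inflows are independent i.i.d. sequences, and the inflow $\xi$ is a non-negative integer with mean $\mu<1$.*

In particular, $a=P(\xi=0)>0$. We choose the monetary unit so that $c^*-c=1$, which makes the thermal cost equal to $k$. From now on, prices are quoted as markups over this cost, so bids lie in $[-k,1]$.

### 3.2 Equilibria and Outages

A stationary Markovian strategy assigns a probability distribution over bids to each pair $(x,D)$. An *MPE* is a pair of such strategies that are mutual best replies from every state.

An *outage* occurs when $D=2$ and $x=0$. Under stationary play, the level after dispatch is a finite Markov chain that can reach 0 from every state. The long-run frequency of outages, $\Lambda$, therefore does not depend on the initial level.

### 3.3 Draining and Saving

Let $J=\xi-\mathbf 1\{D=2\}$. For a function $f$ on $\{0,\dots,K\}$ and $1\le x\le K$, put
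$$Af(x)=\beta E[f(x+\xi-1);\,x+\xi\le K],\qquad Bf(x)=\beta E[f(x+J);\,x+\xi\le K].$$
The operator $A$ corresponds to releasing water in every period, and $B$ to releasing it only at peaks. Both have non-negative weights of total at most $\beta$, carried by levels at least $x-1$. The weight on $f(x-1)$ is $\beta a$ for $A$ and $b=\beta a\gamma$ for $B$. Moreover,
$$(A-B)f(x)=\beta(1-\gamma)E[f(x+\xi-1)-f(x+\xi);\,x+\xi\le K].\tag{1}$$

Let $F$ and $H$ be the unique solutions of $F=AF$ and $H=BH$ with $F(0)=H(0)=1$. Both are positive. Define $z,\rho\in(0,1)$ and $\alpha$ by
$$z=\beta Ez^{\xi},\qquad \beta E\rho^{J}=1,\qquad \alpha=(1-\gamma)(1-\mu)(1-z).$$
The roots are unique by convexity. We have $b\le\rho<z$, because $\beta E\rho^J\ge b/\rho$ and $\beta Ez^J=\gamma+(1-\gamma)z<1$. Since $1-\mu(1-z)\le Ez^\xi\le1$, we also have
$$\epsilon\le1-z\le\epsilon/(1-\mu).\tag{2}$$
Intervals of reservoir levels are understood to consist of integers.

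**Lemma 1:** *Let $M\in\{A,B\}$ and $1\le l\le K$.*

*(i) If $f\le Mf$ on $[l,K]$ and $f(l-1)\le0$, then $f\le0$ on $[l,K]$.*

*(ii) If $f\le Mf$ on $[l,K]$ and $f(K)\ge0$, then $f$ is non-increasing on $[l-1,K]$. In particular, if $f=Mf$ on $[l,K]$ and $f(K)=0$, then $f=0$ on $[l-1,K]$.*

*(iii) For $x\ge1$, $F(x)\le zF(x-1)$, $H(x)\le\rho H(x-1)$ and $(F-BF)(x)\ge\alpha z^x$.*

*(iv) If $f\ge0$, and $f\le\max(Af,Bf)$ on $[1,K]$, then $f/F$ is non-increasing.*

**Proof:** (i) A positive maximum of $f$ on $[l,K]$ would be at most $\beta$ times itself.

(ii) Suppose that $f(x)\ge\dots\ge f(K)\ge0$ with $x\ge l$, and let $\omega>0$ be the weight of $M$ on $x-1$. Then $f(x)\le\omega f(x-1)+(1-\omega)f(x)$, so $f(x-1)\ge f(x)$. For the last claim, apply this to $f$ and $-f$.

(iii) The functions $z^x$ and $\rho^x$ satisfy $f\ge Af$ and $f\ge Bf$, respectively, so (i) gives the first two bounds. By (1),
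$$F-BF=(A-B)F\ge(1-\gamma)(1-z)F.$$
It remains to show that $F(x)\ge(1-\mu)z^x$.

Give the inflows the law $\tilde P(\xi=j)=\beta z^{j-1}P(\xi=j)$, whose mean $\tilde\mu$ is at most $\mu$. Then $F(x)/z^x$ is the probability that a walk from $x$ with steps $\xi-1$ reaches 0 before any step lands at $K$ or above. This happens almost surely on the event that $\xi_1+\dots+\xi_n<n$ for all $n\ge1$. By the ballot theorem for i.i.d. non-negative integers with mean $\tilde\mu<1$ (Takács (1967)), that event has probability $1-\tilde\mu$.

(iv) Fix $l\ge0$, and let $x$ be the first point of $[l,K]$ where $f/F$ attains its maximum $\lambda$ over that interval. If $x>l$, then for one of the two operators $f(x)\le Mf(x)<\lambda MF(x)\le\lambda F(x)$, a contradiction. ■

## 4 Characterization of MPE

### 4.1 Valuation

Fix an MPE. At a peak, or when $x=0$, dispatch does not depend on the bids, so the price is at the cap. Let $V_i(x)$ be player $i$'s value before demand is observed, and let $W_i(s)=\beta EV_i(\min(s+\xi,K))$. For $x\ge1$, the indifference prices of the hydro and thermal players are
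$$h(x)=W_1(x)-W_1(x-1)-k,\qquad t(x)=W_2(x-1)-W_2(x).$$
The off-peak bids at $x$ form a Nash equilibrium of the one-shot Bertrand game with costs $h(x)$ and $t(x)$. Let the *rents* $u(x)$ and $w(x)$ be the expected payoffs of players 1 and 2 in that game. Put
$$h(0)=w(0)=1,\qquad t(0)=u(0)=0,\qquad p=\max(h,t,0).$$
Then $V_1(0)=W_1(0)$ and
$$V_1(x)=\gamma[1+k+W_1(x-1)]+(1-\gamma)[W_1(x)+u(x)],\quad x\ge1,\tag{3}$$
$$V_2(x)=\gamma+W_2((x-1)^+)+(1-\gamma)w(x),\quad x\ge0.\tag{4}$$
Stocks $x$ and $x-1$ lead to the same next level when $x+\xi>K$. Taking differences therefore gives, on $[1,K]$,
$$h=B(h+u)-Au-k\eta,\qquad t=A(t+w)-Bw,\tag{5}$$
where $\eta(x)=1-\beta P(x+\xi\le K)>0$.

The next lemma combines (5) with standard Bertrand arguments (compare Kartik (2011)). Its bounds on $h$ and $t$ are a stochastic counterpart of the price monotonicity of Gale and Stegeman (2001).

**Lemma 2:** *In every MPE, $0\le u\le p-h$ and $0\le w\le p-t$. Consequently, $h\le Bp$ and $t\le Ap$ on $[1,K]$. If $x\ge1$, $p(x)>0$ and $h(x)\ne t(x)$, the player with the lower indifference price serves off-peak demand almost surely.*

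**Proof:** Player 1 can withhold, so $u\ge0$. Since $h+u\le\max(h,1)$, equation (5) gives $h\le\beta\max(1,\max h)$ on $[1,K]$. Hence $h<1$ there.

If $w(x)<0$, then player 2 loses money even by bidding the cap. So $t(x)>1$, and player 1 has an atom at the cap. Lower bids by player 2 win at least as often and lose more, so player 2 bids the cap surely. Player 1 then gains by moving its atom slightly down, a contradiction.

Suppose that one player's indifference price plus rent equals $P>p(x)$. Almost all of its bids are at least $P$, so its rival also earns a positive rent. Almost every bid of either player must then win with probability bounded away from zero. The two bid distributions therefore have the same highest point, and both have an atom there. A player who can lose this tie gains by undercutting, a contradiction. This proves the bounds on the rents, and (5) gives those on $h$ and $t$.

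For the last claim, the player with the higher indifference price has zero rent, so it can win only with the bid $p(x)$. Its rival never bids above $p(x)$, for otherwise a positive rent would be available. A win thus requires both players to have an atom at $p(x)$, and the rival would then undercut. ■

We shall also need a converse. Suppose that $h,t,u,w$ solve (5) with the above values at 0. Suppose that at each $x\ge1$ there is a price $P\in[0,1)$ for which one of the following holds:

- Both indifference prices equal $P$, and both rents are zero.
- $P$ is above the lower indifference price and at most the higher one. The first player's rent is $P$ minus its indifference price, and the other rent is zero.

In the first case, let both players bid $P$. In the second, let the first player bid $P$ while its rival randomizes uniformly on a sufficiently short interval $[P,P+\zeta]$, as in Blume (2003). These are Bertrand equilibria with the required rents. The values defined by (3) and (4) have indifference prices $h$ and $t$, because (5) determines these from $u$ and $w$. With bids at the cap in all other states, the one-shot deviation principle gives an MPE.

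### 4.2 Who Serves Off-Peak Demand?

The *reserve* of an MPE is $m=\max\{x: h(x)\ge t(x)\}$.

**Theorem 1:** *In every MPE:*

*(a) $p/F$ is non-increasing, and $(1-\gamma)F\le p\le F$.*

*(b) Off-peak demand is served by the thermal player when $x<m$ and by the hydro player when $x>m$. On $[m+1,K]$, the ratio $p/F$ is constant.*

**Proof:** (a) Monotonicity and the upper bound follow from Lemma 2 and Lemma 1(iv).

Let $W^0$ and $t^0$ be obtained from (4) when $w$ is replaced by zero on $[1,K]$. Then $W_2\ge W^0$, and (5) gives $t^0=(1-\gamma)F$ on $[1,K]$. From $W_2(K)=\beta V_2(K)$,
$$t(K)+\beta(1-\gamma)w(K)=(1-\beta)W_2(K-1)-\beta\gamma\ \ge\ (1-\beta)W^0(K-1)-\beta\gamma=t^0(K).$$
The left side is at most $p(K)$, which proves the lower bound. In particular, $p=\max(h,t)>0$.

(b) Suppose that $t(l)\ge h(l)$ for some $l\ge1$, so that $t(l)=p(l)$. Define $e\ge0$ on $[l-1,K]$ by $e(l-1)=0$ and
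$$e(s)=\beta E[e(X-1)+(1-\gamma)w(X)],\qquad X=\min(s+\xi,K),\quad s\ge l.\tag{6}$$
At stocks $s\ge l$, the function $W_2-e$ satisfies the thermal recursion without rents. Hence $t^*(x)=t(x)+e(x)-e(x-1)$ satisfies $t^*=At^*$ on $[l+1,K]$, and $t^*(l)\ge p(l)$. By (a), on $[l,K]$,
$$t^*=\frac{t^*(l)}{F(l)}F\ \ge\ p\ \ge\ t+w.$$
Thus $w(x)\le e(x)-e(x-1)$. Substitution in (6) gives $\max e\le\beta\max e$, so $e=0$.

It follows that $t=t^*=p$ is proportional to $F$ on $[l,K]$. By Lemma 1(iii), $h\le Bp<p=t$ on $[l+1,K]$. Therefore $h>t$ below $m$ and $h<t$ above $m$, and Lemma 2 completes the proof. ■

### 4.3 A Price-Taking Problem

For $\sigma\in[0,1]$, consider a hydro generator that sells at the cap at every peak when it has water, and may sell off-peak at the given price $\sigma F(x)$. Let $h_\sigma$ be its indifference price under optimal behavior, with $h_\sigma(0)=1$. Put
$$\delta_\sigma=h_\sigma-\sigma F,\qquad d_\sigma=\delta_\sigma^+,\qquad u_\sigma=\delta_\sigma^-,\qquad p_\sigma=\sigma F+d_\sigma,\qquad m_\sigma=\max\{x:\delta_\sigma(x)\ge0\}.$$

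When $\sigma=0$, the generator is paid $c$ for displacing fuel and $c^*$ for preventing an outage. Its off-peak decisions then minimize the discounted cost of fuel and of lost load valued at $c^*$. We call this the *efficient dispatch*. It is a stock-rationing problem of the kind studied by Topkis (1968).

**Lemma 3:** *The function $\delta_\sigma$ is the unique solution of*
$$\delta=B\delta^+-A\delta^--\sigma(F-BF)-k\eta,\qquad\delta(0)=1-\sigma.\tag{7}$$
*It is continuous and non-increasing in $\sigma$. It is positive below $m_\sigma$ and negative above $m_\sigma$. Moreover, $d_\sigma/F$ is non-increasing in $x$, and $p_\sigma\le Ap_\sigma$.*

**Proof:** Equation (7) is the first equation of (5) with $u=(\sigma F-h)^+$. Iterating its right side is value iteration for a discounted decision problem, written in differences, so it converges to $\delta_\sigma$ from any starting point. The right side is non-decreasing in $\delta$. It and the boundary value are non-increasing in $\sigma$, and so is the limit. Continuity holds because optimal values are continuous in the rewards.

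Since $h_\sigma\le Bp_\sigma$ and $\sigma F\le Ap_\sigma$, Lemma 1(iv) shows that $p_\sigma/F$ is non-increasing. Then (1) gives $Bp_\sigma\le Ap_\sigma$, so $p_\sigma\le Ap_\sigma$.

If $d_\sigma(l)=0$ and $\sigma+k>0$, then (7) makes $\delta_\sigma$ negative above $l$. If $\sigma=k=0$, then $\delta_\sigma=H>0$. This proves the sign pattern. ■

### 4.4 The Indifference-Price Equilibrium

An *indifference-price equilibrium* is an MPE in which, off-peak and for $x\ge1$, neither player bids below its indifference price. Undercutting the rival and Lemma 2 then give $u=p-h$ and $w=p-t$. The cheaper player is thus paid its rival's indifference price, as in Garcia, Campos and Reitzes (2005).

**Theorem 2:** *An indifference-price equilibrium exists, and all such equilibria have the same value functions. For some $\sigma\in(0,1)$, they satisfy $h=h_\sigma$, $p=p_\sigma$ and $t(K)=\sigma F(K)$. Moreover, $t>0$ on $[1,K]$, and the reserve $m=m_\sigma$ is at most the efficient reserve $m_0$.*

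**Proof:** In such an equilibrium, (5) gives
$$t=Bt+(A-B)p,\qquad t(0)=0.\tag{8}$$
As $p$ is strictly decreasing, $t>0$ on $[1,K]$. Set $\sigma=t(K)/F(K)$. Theorem 1 gives $p=h\ge\sigma F$ on $[0,m]$ and $p=\sigma F>h$ above $m$. Hence $h-\sigma F$ solves (7), and $h=h_\sigma$, $p=p_\sigma$, $m=m_\sigma\le m_0$.

Let $t_\sigma$ be the solution of (8) with $p=p_\sigma$. The equilibrium value of $\sigma$ must be a root of the continuous function
$$\Psi(\sigma)=t_\sigma(K)-\sigma F(K).$$
We show that $\Psi$ is strictly decreasing. The function $v=t_\sigma-\sigma F$ solves
$$v=Bv+(A-B)d_\sigma,\qquad v(0)=-\sigma.\tag{9}$$
Thus $\Psi(\sigma)=-\sigma H(K)+\ell(d_\sigma)$, where the linear functional $\ell(f)$ is the value at $K$ of the solution of $g=Bg+(A-B)f$, $g(0)=0$.

To sign $\ell$, let $U$ solve
$$U(s)=\beta E\big[\gamma U((X-1)^+)+(1-\gamma)(f(X)+U(X))\big],\qquad X=\min(s+\xi,K).$$
Taking differences shows that $g(x)=U(x-1)-U(x)$. The equation at $s=K$ then reads
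$$\beta\gamma\,\ell(f)=(1-\beta)U(K)-\beta(1-\gamma)f(K).$$
So $\ell(f)\ge0$ whenever $f\ge0$ and $f(K)=0$. By Lemma 3, $\Psi$ is therefore strictly decreasing on the interval where $d_\sigma(K)=0$. On the remaining initial interval, $u_\sigma=0$. There $p_\sigma$ and $t_\sigma$ do not depend on $\sigma$, and $\Psi$ is again strictly decreasing.

The function $(A-B)p_0$ is non-negative and is positive at $x=1$, so $\Psi(0)>0$. Also $d_1=0$, so $\Psi(1)<0$. There is exactly one root, and it determines the rents and the values.

For existence, take this root and put $w=p_\sigma-t_\sigma$. Then
$$w-Bw=p_\sigma-Ap_\sigma\le0,\qquad w(K)=d_\sigma(K)\ge0,$$
so $w\ge0$ by Lemma 1(ii). If $u_\sigma(l)>0$, then $p_\sigma=\sigma F$ on $[l,K]$, and the same lemma gives $w=0$ on $[l,K]$. Hence $p_\sigma=\max(h_\sigma,t_\sigma)$. Since $0<p_\sigma\le F<1$ on $[1,K]$, the converse in section 4.1 applies with $P=p_\sigma(x)$. ■

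The equilibrium can therefore be computed by bisection on $\sigma$, solving one single-agent problem and one linear system at each step.

## 5 Outages in Equilibrium

### 5.1 The Size of the Reserve

Define
$$\Gamma=\frac{\gamma}{(1-\gamma)\alpha}=\frac{\gamma}{(1-\gamma)^2(1-\mu)(1-z)}.$$
None of $z$, $\rho$ and $\Gamma$ depends on $K$, $c$ or $c^*$.

**Theorem 3:** *In every MPE, either $m=0$ or $(z/\rho)^m\le\Gamma$. In an indifference-price equilibrium, we also have $(1-\rho)\,m\,(z/\rho)^m\le\Gamma$.*

**Proof:** Let $m\ge1$. Take $\sigma=p(K)/F(K)$ for the first claim, and $\sigma$ as in Theorem 2 for the second. In both cases $d=p-\sigma F$ is non-negative, non-increasing, and zero above $m$. On $[1,m]$ we have $p=h\le Bp$, so
$$d(x)\le Bd(x)-\sigma\alpha z^x.$$
Thus $d\le Bd$ on $[1,K]$, and Lemma 1 gives $d(x)\le\rho\,d(x-1)$. Since $Bd(m)\le b\,d(m-1)+d(m)$ and $b\le\rho$, we also have $d(m-1)\ge\sigma\alpha z^m/\rho$. Therefore
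$$d(x)\rho^{-x}\ge\sigma\alpha(z/\rho)^m,\qquad0\le x<m.\tag{10}$$
The first claim is the case $x=0$, since $d(0)=1-\sigma$ and $\sigma\ge1-\gamma$.

For the second claim, $v=t-\sigma F$ solves (9) and $v(K)=0$. Fix $x\ge1$, and raise the value of $v$ at $x-1$ by $\frac{1-\gamma}\gamma(d(x-1)-d(x))$. By (1), the modified function satisfies $f\ge Bf$ on $[x,K]$. Comparing it with a multiple of $H$ by Lemma 1(i), we get
$$\frac{v(x)}{H(x)}-\frac{v(x-1)}{H(x-1)}\ \ge\ \frac{1-\gamma}{\gamma}\,\frac{d(x-1)-d(x)}{H(x-1)}\ \ge\ \frac{(1-\gamma)(1-\rho)}{\gamma}\,\frac{d(x-1)}{\rho^{x-1}}.$$
The left sides sum to $\sigma$ over $1\le x\le K$. By (10), the right sides sum to at least $\sigma(1-\rho)m(z/\rho)^m/\Gamma$. ■

### 5.2 A Floor on the Frequency of Outages

When $\mu>\gamma$, let $\rho_1$ be the root of $E\rho_1^J=1$ in $(0,1)$.

**Lemma 4:** *Consider a stationary dispatch that uses available water at every peak, and uses water off-peak always when $x>m$ and never when $x<m$. Then*
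$$\Lambda\ge a\gamma(1-\mu)(1-\rho)\rho^m.$$
*If $\mu>\gamma$, then also $\Lambda\le\rho_1^m/(1-\rho_1)$.*

**Proof:** Let $Y,Y'$ be consecutive levels after dispatch under the stationary law $\pi$. Then $\Lambda=a\gamma\pi(0)$ and $Y'\le(Y+J)^+$. Balancing the flows across the cut between $j-1$ and $j$ gives
$$a\gamma\,\pi(j)\le\sum_{n=1}^{j}\pi(j-n)P(J\ge n).$$
Since $E\rho^{J^+}=E\rho^J-a\gamma(1/\rho-1)$ and $E\rho^J\ge1$,
$$\sum_{n\ge1}\rho^nP(J\ge n)=\frac{\rho\,(1-E\rho^{J^+})}{1-\rho}\le a\gamma.$$
By induction, $\pi(j)\le\pi(0)\rho^{-j}$. Long-run output cannot exceed inflow, so the hydro plant is idle with probability at least $1-\mu$. It is idle only at levels at most $m$. Hence $1-\mu\le\pi(0)\rho^{-m}/(1-\rho)$, which is the lower bound.

For the upper bound, $Y'\ge\min(Y+J,m-1)$. In an outage, $Y'=0$ and $Y+J=-1$. So
$$\rho_1^{Y'}\le\rho_1^{Y+J}+\rho_1^{m-1}-(1/\rho_1-1)\mathbf 1\{\text{outage}\}.$$
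Taking expectations proves the claim. ■

**Theorem 4:** *For every $K$, $c$ and $c^*$, every MPE satisfies*
$$\Lambda\ \ge\ a\gamma(1-\mu)(1-\rho)\rho^{\bar m}>0,\qquad\text{where }\ \bar m=\max\Big\{0,\frac{\ln\Gamma}{\ln(z/\rho)}\Big\}.$$

**Proof:** Theorem 3 gives $m\le\bar m$, and Theorem 1 allows us to apply Lemma 4. ■

### 5.3 Patient Players

To show that the bounds are of the right order, we need estimates in the opposite direction. Put
$$L=\frac{\epsilon}{b(1-\mu)^2(1-\rho)^2}.$$

**Lemma 5:** *Fix all parameters except $K$. Suppose that, along a sequence $K\to\infty$, we have $\sigma_K\to\sigma$ and $m_{\sigma_K}$ equals a constant $m$. Put $R=(\sigma+k)L\rho^{-m}$. Then $1-\sigma\le R$. If the $\sigma_K$ are the values in Theorem 2, then also $\sigma\le(m+1)R/(b(1-\rho))$.*

**Proof:** We have $0\le d_{\sigma_K}\le1$ and, by (7), $0\le u_{\sigma_K}\le(1+k)/\epsilon$. Along a subsequence, they converge pointwise to functions $d$ and $u$ on the non-negative integers. Also $\eta\to\epsilon$, and $F(x)\to z^x$ by the representation in the proof of Lemma 1(iii). For the rest of this proof, $A$ and $B$ carry no restriction $x+\xi\le K$. Dominated convergence and (2) give
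$$d-u=Bd-Au-f,\qquad0\le f\le\bar f=\frac{(\sigma+k)\epsilon}{1-\mu},$$
where $d=0$ above $m$ and $u=0$ on $[0,m]$.

Above $m$ we have $u\le Au+\bar f$, and the function $\bar f\,(x-m)/(1-\mu)$ satisfies the reverse inequality. As $u$ is bounded, the argument of Lemma 1(i) gives $u(x)\le\bar f\,(x-m)^+/(1-\mu)$. Hence $Au\le\bar f\mu/(1-\mu)$ on $[1,m+1]$, and
$$Bd-d\le\frac{\bar f}{1-\mu}\ \text{ on }[1,m+1],\qquad Bd-d=0\ \text{ above }m+1.\tag{11}$$

We now use the usual factorization for a walk that descends one step at a time. Let $g$ vanish above $m$, and put $e(x)=g(x)-\rho g(x-1)$. Telescoping gives
$$g(x+J)-\rho^{J+1}g(x-1)=\sum_{n=0}^J\rho^{J-n}e(x+n).$$
Taking expectations, we obtain
$$(g-Bg)(x)=e(x)-\sum_{n\ge0}q_ne(x+n),\qquad q_n=\beta E[\rho^{J-n};J\ge n].$$
Here $q_0=1-b/\rho$ and $\sum_n q_n=(\beta-\rho)/(1-\rho)<1$. Downward induction on $x$ yields
$$g(x)-\rho g(x-1)\le\frac\rho b\sum_{j\ge x}\big((g-Bg)(j)\big)^+.\tag{12}$$

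Apply (12) to $g=-d$ and use (11). For $0\le x\le m$,
$$\frac{d(x)}{\rho^x}=\sum_{j=x+1}^{m+1}\frac{\rho d(j-1)-d(j)}{\rho^j}\le\frac{\rho\bar f}{b(1-\mu)}\sum_{j=1}^{m+1}\frac{m+2-j}{\rho^{j}}\le R.$$
The case $x=0$ is the first claim.

In the equilibrium case, a further subsequence gives a limit $v$ that solves (9) and vanishes above $m$. It satisfies $(v-Bv)(x)\le Ad(x)\le R\rho^{x-1}$. By (12),
$$\frac{v(x)}{\rho^x}-\frac{v(x-1)}{\rho^{x-1}}\le\frac R{b(1-\rho)}.$$
Summing over $1\le x\le m+1$ proves the second claim. ■

**Theorem 5:** *Suppose that $\gamma<\mu<1$. There are positive constants $C_1,C_2,\epsilon_0$, depending only on $\gamma$ and the law of $\xi$, such that the following hold for $\epsilon=1-\beta<\epsilon_0$.*

*(a) For all $K$, $c$ and $c^*$, every MPE has $\Lambda\ge C_1\epsilon$, and every indifference-price equilibrium has $\Lambda\ge C_1\epsilon\ln(1/\epsilon)$.*

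*(b) For all sufficiently large $K$ (given the other parameters), every indifference-price equilibrium has $\Lambda\le C_2(1+k)\epsilon\ln(1/\epsilon)$, and some MPE has $\Lambda\le C_2(1+k)\epsilon$.*

*(c) If $c=0$, the efficient dispatch has $\Lambda\le\rho_1^K/(1-\rho_1)$. If $c>0$, it has $\Lambda\le C_2k\epsilon$, provided that $\epsilon$ is sufficiently small given $k$, and $K$ is then sufficiently large.*

**Proof:** As $\epsilon\to0$, we have $0<\rho_1-\rho=O(\epsilon)$, because $\rho_1$ is a simple root. Also $L=O(\epsilon)$ and, by (2), $\Gamma=O(1/\epsilon)$. Theorem 3 gives $m=O(\ln(1/\epsilon))$ uniformly over all equilibria. So $z^m$ and $(\rho_1/\rho)^m$ tend to 1 uniformly. By Lemma 4, in every MPE, $\Lambda$ lies between two constant multiples of $\rho^m$.

(a) The first bound of Theorem 3 gives $\rho^m\ge\text{const}\cdot\epsilon$. In an indifference-price equilibrium, either $\rho^m\ge\sqrt\epsilon$ or $m\ge\text{const}\cdot\ln(1/\epsilon)$. In the latter case, the second bound gives $\rho^m\ge\text{const}\cdot\epsilon\ln(1/\epsilon)$.

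(b) For all large $K$, the reserve in Theorem 2 satisfies
$$\rho^m\le\frac{(m+2)(1+k)L}{b(1-\rho)}.\tag{13}$$
Indeed, only finitely many integers $m$ violate (13). If it failed for infinitely many $K$, we could choose a sequence along which it fails, $m$ is constant and $\sigma_K$ converges. Adding the two inequalities of Lemma 5 would then give (13), a contradiction. This proves the first claim.

For the second claim, we construct an MPE with small thermal rents. Let $I=[(1-\gamma)/2,\,1-\gamma/2]$. The proof of (10) applies to $d_\sigma$, so for large $K$ we have $m_\sigma<K$ for all $\sigma\in I$. Given $\theta\in(0,1)$, put $w=\theta d_\sigma$ on $[1,K]$ and define $t$ by (5).

As $\theta\to0$, $t$ tends to $(1-\gamma)F$ on $[1,K]$, uniformly in $\sigma$. For small $\theta$, therefore, $t>0$ on $[1,K]$, and the continuous map $\sigma\mapsto t(K)/F(K)$ has a fixed point in $I$.

At this point, $v=t-\sigma F$ satisfies $v(K)=0$ and $v-Av=\theta(A-B)d_\sigma\ge0$ on $[2,K]$. By Lemma 1(ii), $v\le0$ on $[1,K]$, with equality wherever $d_\sigma=0$. There are thus two kinds of levels:

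- Where $d_\sigma=0$, we have $h_\sigma+u_\sigma=t$ and $w=0$.
- Where $d_\sigma>0$, we have $t<t+w\le h_\sigma$ and $u_\sigma=0$.

The converse in section 4.1 gives an MPE with reserve $m=m_\sigma$ and $1-\sigma\ge\gamma/2$. Lemma 5 and the same sequence argument show that $\rho^m\le2(1+k)L/\gamma$ for all large $K$.

(c) If $c=0$, then $\delta_0=H>0$, so $m_0=K$ and Lemma 4 applies. If $c>0$, Lemma 5 with $\sigma=0$ gives $\rho^{m_0}\le kL$ for all large $K$. Since $\ln\rho_1/\ln\rho=1-O(\epsilon)$, we get $\rho_1^{m_0}\le2kL$ for sufficiently small $\epsilon$. Lemma 4 completes the proof. ■

### 5.4 Numerical Illustration

Take the rainfall and discounting used by Garcia, Campos and Reitzes (2005): one unit of rain with probability $1/3$, and $\beta=0.999$. Let $\gamma=0.02$, so that mean inflow is more than sixteen times what the peaks require. Then
$$z=\tfrac{666}{667},\qquad\rho<\rho_1=\tfrac2{49},\qquad\Gamma<21<24<z/\rho.$$

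By Theorem 3, every MPE has reserve zero, whatever the reservoir size, fuel cost and cap. In the long run, two peaks out of three end in an outage, and $\Lambda=1/75$. With $c=0$ and a reservoir of only five units, the efficient dispatch has $\Lambda<1.2\times10^{-7}$.

## 6 Conclusions

A generator without a reservoir has a dynamic opportunity cost, because each of its sales leaves water in its rival's hands. In the duopoly studied here, this limits the reserve in every stationary MPE and places a floor under the frequency of outages. More storage and a higher price cap do not remove the floor. Holding the thermal plant's off-peak bid at marginal cost does restore the efficient dispatch, since the hydro generator then faces the problem of section 4.3 with $\sigma=0$.

Our proofs rely on i.i.d. shocks and on a single reservoir that falls by at most one unit per period. Whether the floor persists with several reservoirs or seasonal inflows, and whether adaptive bidding converges to the equilibrium of Theorem 2, remain open.
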